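# Error correction determines the memory advantage of noisy quantum transducers up to a polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum transducer can produce classical input-output behaviour that no classical machine of comparable memory can imitate. Since it never has to return a quantum state, one might hope that its advantage survives noise without error correction. Here we show that a superpolynomial advantage requires the noise to admit a good code. Let a memory of dimension at most $d$ undergo an arbitrary fixed noise channel between time-steps, with ideal processing within each step. Let $K$ be the largest number such that some code of dimension at least $K$ has error at most $1/K$. For alphabets and time horizons of order $d$, imitating the hardest transducer to small constant error takes between order $K$ and order $K^3\log^4 d$ classical bits. The upper bound extends to all finite alphabets, horizons and accuracies at logarithmic cost. For $n$ cells under independent noise of quantum capacity $Q$, we show that $2^{nQ}$ bits suffice, up to factors polynomial in $n$ and these logarithms. For qubit erasure, we determine the exponent of the advantage to leading order near its threshold.

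---

A machine that responds to a stream of inputs must carry information from one time-step to the next. Computational mechanics studies how much it must carry, through a minimal classical model called the ε-transducer [1]. Thompson, Garner, Vedral and Gu showed that quantum memory can lower this cost [2]. The saving can be unbounded [3], and separations from communication complexity make it exponential even when the classical machine may err [4,5].

These constructions assume a noiseless memory. Ref. [2] asked what noise costs a quantum transducer, and which physical resource is responsible for its advantage. A good quantum code can certainly protect the advantage. It is much less clear that a code is needed. Limits on fault tolerance concern machines that must preserve quantum data [6], whereas a transducer need only emit classical symbols. Moreover, noise that admits no good code can still preserve entanglement and secret correlations [7].

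Earlier work covers special situations. Noise has been analysed for particular automata [8] and for quantum reservoirs [9]. Other results show that sufficiently noisy channels become entanglement breaking under composition [10,11]. The general bound of Ref. [10], however, uses a number of steps linear in the dimension, and thus exponential in the number of qubits.

Here we treat every finite-dimensional noise channel that acts afresh at each time-step, allowing ideal processing in between. We show that the size and error of the best codes determine the worst-case cost of approximate classical simulation, up to a power and logarithmic factors. The main tool is an inequality that extracts a code from any sufficiently entangled state whose correlations nearly survive the noise.

## Framework

At each time-step a transducer receives $x\in\mathcal X$ and emits $y\in\mathcal Y$. Both alphabets are finite. An *input strategy* chooses each input as a function of earlier inputs and outputs. Randomized strategies are mixtures of these. Throughout, $\log$ has base two.

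**Noisy Quantum Models.** Between time-steps the memory passes through a channel $\Phi$ from $M$ to $M'$. Both systems have dimension at most $d$, where $d\ge2$. The noise may be correlated across the memory in any way.

A *transducer with noise $\Phi$* consists of an initial state on $M'$ and, for each $x$, a quantum instrument $\{\mathcal M_{y|x}\}_y$ from $M'$ to $M$. One step acts as
$$
\Lambda_{y|x}=\Phi\circ\mathcal M_{y|x}.
$$
The instruments are arbitrary. They may use fresh ancillas, and need not respect any code space.

**Classical Cost.** A classical transducer with $b$ bits has at most $2^b$ states, a random initial state, and arbitrary transition probabilities $T^{y|x}_{ij}$. It is an *$(L,\varepsilon)$-simulation* of a quantum transducer if, under every input strategy, their first $L$ input-output pairs are within total variation distance $\varepsilon$.

This benchmark differs from the entropy of the exact ε-transducer. We allow stochastic updates and small errors because even a finite classical device with noisy memory can have infinitely many causal states.

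Let $B(\Phi)$ be the least number of bits that suffices for a $(3d,\varepsilon_0)$-simulation of every transducer with noise $\Phi$ and $|\mathcal X|,|\mathcal Y|\le2d$. Here $\varepsilon_0>0$ is a universal constant fixed in the methods. Each symbol is thus about as long as the quantum memory.

**Quantum Codes.** Let $\Omega_k$ be a maximally entangled state of rank $k$. The least error of a $k$-dimensional code is
$$
e_k(\Phi)=1-\max_{\mathcal E,\mathcal D}\,
\langle\Omega_k|(\mathrm{id}\otimes\mathcal D\Phi\mathcal E)(\Omega_k)|\Omega_k\rangle ,
$$
where $\mathcal E$ and $\mathcal D$ are encoding and decoding channels. We combine size and reliability in
$$
K(\Phi)=\max_{k\ge1}\,\min\{k,\,1/e_k(\Phi)\}.
$$
Since $e_k\ge1-d/k$, we have $1\le K\le d+1$.

For independent noise $\Phi=\mathcal N^{\otimes n}$, define the growth rates
$$
\Gamma=\limsup_{n\to\infty}\frac{\log B(\mathcal N^{\otimes n})}{n},
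\qquad
R_*=\limsup_{n\to\infty}\frac{\log K(\mathcal N^{\otimes n})}{n},
$$
reading $\log 0$ as $0$. We write $Q$ for the quantum capacity of $\mathcal N$, which equals its regularized coherent information [12].

**Example.** Consider $n$ qubits, each erased with probability $p$ at every time-step. Their capacity is $Q=\max\{0,1-2p\}$ [13]. For every $p<1$, about $(1-p)n$ qubits survive a step undisturbed, so a direct description of the surviving state is exponentially long. We want to know how much of this description a classical simulator needs.

## Results

**Theorem 1.** *There are universal constants $c,C>0$ with the following properties. Let $\Phi$ be a channel between systems of dimension at most $d$. Given a transducer with noise $\Phi$, a horizon $L\ge1$ and an error $0<\varepsilon<1$, put*
$$
\ell=\log^2\! d\;\log(dL/\varepsilon)\,\log(2|\mathcal X||\mathcal Y|).
$$

1. **Simulation:** *For every $k\ge2$ with $e_k(\Phi)>0$, the transducer has an $(L,\varepsilon)$-simulation with at most*
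$$
C\ell\,\frac{k}{e_k(\Phi)^2}\quad\text{bits}. \tag{1}
$$
*If $\Phi=w\Phi_1+(1-w)\Phi_2$ is a mixture of channels, the denominator may be replaced by $w\,e_k(\Phi_1)^2$ whenever this is positive.*

2. **Equivalence:**
$$
cK(\Phi)-1\;\le\;B(\Phi)\;\le\;C\,K(\Phi)^3\log^4 d. \tag{2}
$$

3. **Capacity bound:** *If $\Phi=\mathcal N^{\otimes n}$, the transducer has an $(L,\varepsilon)$-simulation with at most $C\ell\,(nQ+3)^2\,2^{nQ}$ bits.*

*Simulation* turns classical difficulty into evidence of a code. If a transducer needs $b>0$ classical bits, then its noise satisfies
$$
e_k\le\sqrt{C\ell k/b}\qquad\text{for every }k\ge2.
$$
The memory can therefore protect $\log(b/\ell)-O(1)$ logical qubits with one percent error. Ref. [2] suggested using input-output behaviour to test the dimension of a system. Here that behaviour bounds the dimension that can be protected.

*Equivalence* adds the converse: every large and reliable code supports a transducer that is hard to imitate. For any family of noise channels, $B$ is superpolynomial in $\log d$ exactly when $K$ is.

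The *capacity bound* says that $n$ noisy cells are no harder to simulate than $nQ$ noiseless qubits, up to the stated factors. Its exponent is attained by a noiseless memory. Combining the last two properties gives
$$
R_*\;\le\;\Gamma\;\le\;\min\{3R_*,\,Q\}. \tag{3}
$$
Whenever $Q>0$, there are codes of positive rate and exponentially small error [14], so $R_*>0$. At the other endpoint, $Q=0$, the bound is polynomial in $n$.

The proof rests on a dichotomy. Correlate the memory with a reference. Their mutual information is at most $2\ln d$, so in a long run some step loses very little of it. At such a step, either the state is nearly a mixture of states of Schmidt rank below $k$, or a $k$-dimensional code can be built from it (Theorem 2). If there is no such code, a classical machine can repeatedly replace the distant past by one vector in a space of dimension below $2k$.

When no information is lost, this dichotomy follows from the exact structure theorems of Refs. [15,16]. Kitaev proved an approximate structure theorem for channels that are almost idempotent in diamond norm [17]. Our hypothesis concerns only one state, and our bound depends only logarithmically on the memory dimension.

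**Example Revisited.** For qubit erasure with $0<p<1/2$, we prove in the methods that
$$
\max_{p\le x\le1/2}\min\Big\{\tfrac12-x,\;D_2(x\|p)\Big\}
\;\le\;\Gamma\;\le\;
\min_{p\le x\le1/2}\big\{1-2x+D_2(x\|p)\big\}, \tag{4}
$$
where $D_2$ is the binary relative entropy in bits. Take $x=\frac12-(\frac12-p)^{3/2}$ on the left and $x=\frac12$ on the right. The bounds then agree to leading order:
$$
\Gamma=(1+o(1))\,\frac{(1-2p)^2}{2\ln2}\qquad\text{as }p\uparrow\tfrac12 .
$$
The capacity vanishes linearly at the threshold, while the exponent of the advantage vanishes quadratically. A large code helps only if it lasts long enough to absorb a long input.

**Future Directions.** We have not closed the gap between $K$ and $K^3$, and so have not determined $\Gamma$ for general noise. Is $\Gamma=R_*$? One could also ask whether $n$ noisy cells can be replaced by $nQ+o(n)$ noiseless qubits and subexponentially many classical bits. Our argument does not give this, because its simulator stores a number of recent symbols proportional to $k$.

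## Discussion

In our setting, a superpolynomial memory advantage is available precisely when the noise admits codes of superpolynomial dimension and inverse error. This identifies the resource behind large advantages, and bounds how the advantage shrinks as noise grows.

Theorem 1 leaves room for smaller advantages without error correction, including the entropic savings of Ref. [2]. It also concerns only memory carried between time-steps. Neither the quantum transducer nor its classical simulator is required to compute efficiently within a step.

## Methods

**Definitions.** In Theorem 2 and its proof, entropies are in nats. Fidelity is $F(\rho,\tau)=\|\rho^{1/2}\tau^{1/2}\|_1$. Identity maps and identity tensor factors are suppressed. Letters $C_1,C_2$ denote universal constants.

Let $\psi$ be a bipartite vector, not necessarily normalized, with squared Schmidt coefficients $\lambda_1\ge\lambda_2\ge\cdots$. Its *tail* is
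$$
\theta_k(\psi)=\sum_{i\ge k}\lambda_i .
$$
This is its squared distance from the vectors of Schmidt rank below $k$. For a positive operator $\rho$, let $\theta_k(\rho)$ be the minimum of $\sum_j\theta_k(\psi_j)$ over decompositions $\rho=\sum_j|\psi_j\rangle\langle\psi_j|$.

The function $\theta_k$ is lower semicontinuous. It cannot increase on average under a local instrument, since each Kraus operator can also be applied to a best low-rank approximation of $\psi_j$.

Our proofs use the following theorem.

**Theorem 2.** *Let $\Phi$ be a channel from $M$ to $M'$, both of dimension at most $d$. Let $\rho$ be a state on $RM$, with $R$ finite-dimensional, and put*
$$
\rho'=\Phi(\rho),\qquad \delta=I(R;M)_\rho-I(R;M')_{\rho'} .
$$
*Then for every $k\ge2$,*
$$
e_k(\Phi)\,\theta_k(\rho')\le120\sqrt{k\,\delta\ln d}. \tag{5}
$$

Restrict $M'$ to the support of $\Phi(\mathbb 1)$. By continuity of $\delta$ and lower semicontinuity of $\theta_k$, we may assume $\rho>0$. Then also $\rho'>0$.

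Choose a Hermitian orthonormal basis $\{r_a\}$ of operators on $R$, and write
$$
\rho^{1/2}=\sum_a r_a\otimes Y_a,\qquad \sigma=\rho_M,\qquad W_a=Y_a\sigma^{-1/2}.
$$
The $Y_a$ are Hermitian and $\sum_aY_a^2=\sigma$. Hence
$$
\sum_aW_a^\dagger W_a=\mathbb 1,\qquad \sum_aW_a\sigma W_a^\dagger=\sigma .
$$
Thus $W=\sum_a|a\rangle\otimes W_a$ is an isometry that emits a register $N$ and leaves the memory marginal $\sigma$ unchanged. Identify $N$ with $R\bar R$ by taking $|a\rangle$ to be the vectorization of $r_a$. Then
$$
\operatorname{Tr}_{\bar R}W\sigma W^\dagger=\sum_{a,b}r_ar_b\otimes Y_aY_b=\rho . \tag{6}
$$
Let $\rho_J$ be the state on $N^JM$ obtained by applying $W$ to $\sigma$ a total of $J$ times. Primes denote the same constructions starting from $\rho'$.

We prove four statements. **A.** The noise approximately carries $\rho_J$ to $\rho'_J$, up to unitaries on the memory. **B.** A small system whose measurement reveals little about a second system is nearly uncorrelated with it. **C.** A large tail allows entanglement to be distilled from some $\rho'_j$. **D.** These facts give (5).

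*Proof of **A.*** We show that for every $J\ge1$ there are unitaries $u$ on $M$ and $u'$ on $M'$ such that
$$
F\big(u'^\dagger\,\Phi(u\rho_Ju^\dagger)\,u',\;\rho'_J\big)\ge1-J\delta . \tag{7}
$$
We use complex interpolation, as in Refs. [18,19]. On the strip $0\le\operatorname{Re}\zeta\le1$, consider the bounded analytic function
$$
f(\zeta)=\operatorname{Tr}\!\left[\rho'^{\,\zeta}\,\sigma'^{-\zeta/2}\,
\Phi\big(\sigma^{\zeta/2}\rho^{1-\zeta}\sigma^{\zeta/2}\big)\,\sigma'^{-\zeta/2}\right].
$$
On the left edge $|f|\le1$, because channels contract the trace norm. On the right edge $|f|\le1$, because the map
$$
X\mapsto\sigma'^{-1/2}\Phi(\sigma^{1/2}X\sigma^{1/2})\sigma'^{-1/2}
$$
is unital and completely positive, and so contracts the operator norm. Therefore $h=1-\operatorname{Re}f$ is nonnegative and harmonic in the strip.

Direct evaluation gives $f(0)=1$ and $f'(0)=-\delta$. Harnack's inequality in the disc $|\zeta-\frac12|<\frac12$ gives
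$$
h(x)\ge\frac{x}{1-x}\,h(1/2),\qquad 0<x<1/2 .
$$
Divide by $x$ and let $x\to0$. Since $f(1/2)$ is real,
$$
f(1/2)\ge1-\delta . \tag{8}
$$

Next let $V:M\to M'E$ be a Stinespring isometry for $\Phi$. The operator $\Xi=V\sigma^{1/2}$ is a unit vector in the Hilbert–Schmidt inner product. For $|\operatorname{Re}\zeta|\le1/4$, define
$$
A_a(\zeta)=\sigma^{\zeta-1/4}Y_a\sigma^{-\zeta-1/4},
\qquad
\mathcal T_\zeta(X)=\sum_aA'_a(\zeta)\,X\,A_a(\zeta),
$$
where $X$ maps $M$ to $M'E$.

At $\zeta=1/4+it$ we have $A_a=uW_au^\dagger$ and $A'_a=u'W'_au'^\dagger$, with $u=\sigma^{it}$ and $u'=\sigma'^{it}$. Cauchy–Schwarz then gives
$$
|\langle Z,\mathcal T_\zeta X\rangle|
=\Big|\sum_a\langle ZA_a^\dagger,A'_aX\rangle\Big|
\le\|Z\|_2\|X\|_2 .
$$
Also $\mathcal T_\zeta^\dagger=\mathcal T_{-\bar\zeta}$. So $\mathcal T_\zeta$ is a contraction on both edges, and hence throughout the strip. In particular, $\mathcal T_0$ is a self-adjoint contraction.

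Expanding the definitions shows that $\langle\Xi,\mathcal T_0\Xi\rangle=f(1/2)$. Since $1-x^J\le J(1-x)$ on $[-1,1]$, Eq. (8) implies
$$
\langle\Xi,\mathcal T_0^J\Xi\rangle\ge1-J\delta .
$$
By the maximum principle and the symmetry between the two edges,
$$
\sup_t\,\big|\langle\Xi,\mathcal T_{1/4+it}^J\Xi\rangle\big|\ge1-J\delta .
$$
On that edge $A_a\sigma^{1/2}=\sigma^{1/2}A_a^\dagger$. The last inner product is therefore the overlap of the unit vectors
$$
\sum_{a_1,\ldots,a_J}|a_1\cdots a_J\rangle\otimes VA_{a_J}\cdots A_{a_1}\sigma^{1/2},
\qquad
\sum_{a_1,\ldots,a_J}|a_1\cdots a_J\rangle\otimes A'_{a_J}\cdots A'_{a_1}\Xi .
$$
These purify $\Phi(u\rho_Ju^\dagger)$ and $u'\rho'_Ju'^\dagger$, respectively. Uhlmann's theorem and compactness of the unitary groups give (7).

*Proof of **B.*** This is a decoupling statement in the spirit of Ref. [20]. Let $\omega$ be a state on $AP$ with $\dim A=k$ and $\omega_A=\mathbb 1/k$. Put $\omega_0=\omega_A\otimes\omega_P$.

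Choose a finite ensemble of unit vectors $g$ on $A$ whose projectors have the same first two moments as the Haar ensemble. Measure $A$ with the associated rank-one measurement. The conditional states of $P$, and the average decrease in its entropy, are
$$
\omega_g=k\langle g|\omega|g\rangle,\qquad \beta=\mathbb E_gD(\omega_g\|\omega_P).
$$
We claim that
$$
1-F(\omega,\omega_0)\le3k\beta . \tag{9}
$$

For Hermitian $Z$ on $AP$ with $\|Z\|\le1$, put
$$
H_g=\tfrac12\big(\langle g|Z|g\rangle-\operatorname{Tr}_AZ/k\big).
$$
Then $\|H_g\|\le1$ and $\mathbb EH_g=0$. The second-moment identity
$$
\mathbb E\,\langle g|X|g\rangle\langle g|Z|g\rangle
=\frac{\operatorname{Tr}_AX\,\operatorname{Tr}_AZ+\operatorname{Tr}_A(XZ)}{k(k+1)}
$$
gives
$$
\mathbb E\operatorname{Tr}\omega_gH_g=\frac{\operatorname{Tr}(\omega-\omega_0)Z}{2(k+1)},
\qquad
\mathbb E\operatorname{Tr}\omega_PH_g^2\le\frac{\operatorname{Tr}\omega_0Z^2}{4(k+1)} .
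$$
Measuring $H_g$ and using the classical variational bound on relative entropy, we have
$$
D(\omega_g\|\omega_P)\ge\operatorname{Tr}\omega_gH_g-\ln\operatorname{Tr}\omega_P\exp(H_g)
\ge\operatorname{Tr}\omega_gH_g-\operatorname{Tr}\omega_P(H_g+H_g^2).
$$
Averaging yields
$$
2(k+1)\beta\ge\operatorname{Tr}(\omega-\omega_0)Z-\tfrac12\operatorname{Tr}\omega_0Z^2 . \tag{10}
$$

Some projective measurement has outcome distributions $p_i$ on $\omega$ and $q_i$ on $\omega_0$ with $\sum_i\sqrt{p_iq_i}=F(\omega,\omega_0)$ [21]. Give $Z$ the eigenvalue $(p_i-q_i)/(p_i+q_i)$ on outcome $i$, reading $0/0$ as $0$. The right side of (10) is then at least
$$
\frac12\sum_i\frac{(p_i-q_i)^2}{p_i+q_i}
\ge\frac12\sum_i(\sqrt{p_i}-\sqrt{q_i})^2=1-F(\omega,\omega_0).
$$
As $2(k+1)\le3k$, this proves (9).

*Proof of **C.*** Fix $J$. We construct, for some $j\le J$, an instrument on the registers $N^j$ of $\rho'_j$. Certain outcomes are declared successful and leave a $k$-dimensional system $A$. An outcome-dependent decoder then acts on $M'$, and the result is tested for $\Omega_k$.

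Let $p_{\rm s}$ be the probability of declaring success. Let $p_{\rm f}$ be the probability of declaring success and then failing the test. We show that
$$
p_{\rm s}\ge\theta_k(\rho'),\qquad p_{\rm f}\le\frac{6k\ln d}{J}. \tag{11}
$$
The idea of measuring until little more is learned comes from information-theoretic de Finetti arguments [22].

Purify $\sigma'$ by a system $P$, and repeat the following round $J$ times.

1. Apply $W'$. Conditioned on earlier outcomes, this gives a pure state $\psi$ on $NM'P$.
2. In an eigenbasis of its marginal $\psi_N$, write
$$
\psi_N=\sum_sp_s\Pi_s/k+\varrho ,
$$
where each $\Pi_s$ is a diagonal projector of rank $k$, and $\varrho\ge0$ is diagonal with rank below $k$. To obtain this, repeatedly subtract the largest allowed multiple of a projector onto $k$ remaining nonzero entries.
3. Apply the filters $(p_s\Pi_s/k)^{1/2}\psi_N^{-1/2}$, as in entanglement concentration [23], and complete them to an instrument with one further Kraus operator. The outcomes $s$ are successful. Each leaves a maximally mixed system $A$, the range of $\Pi_s$.
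4. After success, measure $A$ as in **B**. Otherwise measure $N$ in any basis. In both cases the conditional state of $M'P$ is pure.

The average entropy of $P$ starts at no more than $\ln d$ and never increases. In each round it falls by at least $\mathbb E[\mathbf 1_{\rm success}\beta]$. Some round $j$ therefore has
$$
\mathbb E[\mathbf 1_{\rm success}\beta]\le(\ln d)/J .
$$
Stop after step 3 of this round. The measurements act only on emitted registers, so together they form an instrument on $N^j$ applied to $\rho'_j$.

After success, the state on $AM'P$ is pure. Eq. (9) and Uhlmann's theorem give a decoder on $M'$ whose output has fidelity at least $1-3k\beta$ with $\Omega_k$, as in Ref. [24]. It fails the test with probability at most $6k\beta$. This proves the bound on $p_{\rm f}$.

For the bound on $p_{\rm s}$, let $\Pi$ project onto the support of $\varrho$ in round $j$. Then
$$
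\|\psi-\Pi\psi\|^2\le\sum_sp_s .
$$
Expand $\psi$ and $\Pi\psi$ in a product basis of $P\bar R$. Every component of $\Pi\psi$ has Schmidt rank below $k$ across $R:M'$. The tails of the components of $\psi$ thus sum to at most $\sum_sp_s$.

Averaged over earlier outcomes, the memory enters round $j$ in the state $\sigma'$. By (6), these components, weighted by the probabilities of earlier outcomes, decompose $\rho'$. Hence $\theta_k(\rho')\le p_{\rm s}$.

*Proof of **D.*** Run the protocol from **C** on $u'^\dagger\Phi(u\rho_ju^\dagger)u'$ instead of $\rho'_j$. Call the resulting probabilities $\tilde p_{\rm s}$ and $\tilde p_{\rm f}$. By (7), the two states have purifications within distance $\sqrt{2J\delta}$. The square root of the probability of any event therefore changes by at most this amount.

The instrument on $N^j$ commutes with $\Phi$. Each successful outcome thus specifies an input state on $AM$ and a decoder for $\Phi$. Suppose this pair fails the test with probability $\eta$. Its marginal on $A$ then has squared fidelity at least $1-\eta$ with $\mathbb 1/k$.

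By Uhlmann's theorem, we can change the input by at most $\sqrt\eta$ in the metric $\sqrt{1-F^2}$ so that this marginal becomes exactly $\mathbb 1/k$. The new input is the Choi state of an encoder. The triangle inequality gives $e_k\le4\eta$, a standard conversion [25]. Consequently $e_k\tilde p_{\rm s}\le4\tilde p_{\rm f}$, and
$$
\sqrt{e_kp_{\rm s}}\le2\sqrt{p_{\rm f}}+3\sqrt{2J\delta}.
$$
Squaring and using (11), we obtain for every integer $J\ge1$
$$
e_k\,\theta_k(\rho')\le\frac{48k\ln d}{J}+36J\delta .
$$
If $0<\delta\le k\ln d$, take $J=\lceil\sqrt{k\ln d/\delta}\,\rceil$. If $\delta=0$, let $J\to\infty$. For larger $\delta$, the right side of (5) exceeds one. This proves Theorem 2. ∎

**Proof of Simulation.** We treat the mixture $\Phi=w\Phi_1+(1-w)\Phi_2$, which includes (1) when $w=1$. Put $e=e_k(\Phi_1)$. Append to each output a flag recording which channel acted. It suffices to simulate this enlarged process and discard the flags.

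For a word $z$ of input-output pairs, let $\Lambda_z$ be the corresponding composition of step maps. Sums over $z$ run over words of the stated length that are consistent with a fixed, arbitrary strategy.

*One block makes the tail small.* Set
$$
T_1=\lceil C_1k\ln^2\! d/e^2\rceil,\qquad T_0=\lceil C_2T_1/w\rceil .
$$
We claim that every state $\rho$ on $RM'$ satisfies
$$
\sum_{|z|=T_0}\theta_k(\Lambda_z\rho)\le\frac1{144}. \tag{12}
$$
The flags can be drawn in advance. For large $C_2$, the probability that $\Phi_1$ acts fewer than $T_1$ times is at most $1/288$. Fix any other sequence of flags.

The average mutual information between reference and memory, conditioned on the outputs, starts at no more than $2\ln d$. Neither the instruments nor the noise increase it. Some application of $\Phi_1$ therefore has expected loss at most $2\ln d/T_1$. By Theorem 2 and Jensen's inequality, the expected tail immediately afterwards is at most
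$$
\frac{120}{e}\sqrt{\frac{2k}{T_1}}\,\ln d .
$$
This is at most $1/288$ for large $C_1$. Later steps cannot increase it, which proves (12).

*Repeated blocks give exponential decay.* We use one of Gour's concurrence monotones [26]. Put $m=2k-2$, let $E_m$ be the elementary symmetric polynomial of degree $m$, and define
$$
\mathcal C(\psi)=E_m(\lambda_1,\lambda_2,\ldots)^{1/m}.
$$
Extend $\mathcal C$ to positive operators by minimizing over decompositions, as for $\theta_k$.

For a unit vector, $m!\,E_m(\lambda)$ is the probability that $m$ independent samples from $\lambda$ are distinct. This event requires at least $m/2$ samples to have index at least $k$. Its probability is therefore at most $2^m\theta_k(\psi)^{m/2}$. Using $(m!)^{1/m}\ge m/3$ and Cauchy–Schwarz gives
$$
\mathcal C(\rho)\le\frac6m\sqrt{\operatorname{Tr}\rho\;\theta_k(\rho)} . \tag{13}
$$

Viewed as a matrix, a vector $\psi$ has $\mathcal C(\psi)=\|\wedge^m\psi\|_2^{2/m}$. Any operator $\Delta$ on $R$ therefore satisfies
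$$
\mathcal C(\Delta\rho\Delta^\dagger)\le\|\wedge^m\Delta\|^{2/m}\,\mathcal C(\rho). \tag{14}
$$

Now let $\psi$ have Schmidt rank at least $m$. Choose $t>0$ so that the numbers $\mu_i=\min\{1,\lambda_i/t\}$ sum to $m$. In the Schmidt basis, write $\psi=\Delta\varphi$, where $\Delta_{ii}^2=\max\{\lambda_i,t\}$ and $\varphi$ has squared Schmidt coefficients $\mu_i$.

Let $a$ be the number of $\lambda_i$ exceeding $t$. The remaining $\mu_i$ lie in $[0,1]$ and sum to $m-a$. Schur concavity gives $E_{m-a}(\mu_{a+1},\ldots)\ge1$. Hence
$$
E_m(\lambda)\ge\lambda_1\cdots\lambda_a\,t^{m-a}=\|\wedge^m\Delta\|^2 .
$$
The operator $\Delta$ commutes with every $\Lambda_z$, and $\|\varphi\|^2=m$. Eqs. (12)–(14) and Cauchy–Schwarz now give
$$
\sum_{|z|=T_0}\mathcal C\big(\Lambda_z|\psi\rangle\langle\psi|\big)
\le\mathcal C(\psi)\,\frac6m\sqrt{m\cdot\frac m{144}}=\tfrac12\,\mathcal C(\psi).
$$
If the Schmidt rank is below $m$, both sides vanish. Taking an optimal decomposition extends the inequality to all positive operators.

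Apply it $j$ times, starting from the unnormalized maximally entangled vector on $RM'$, for which $\mathcal C\le d$. The outputs are the Choi operators of the maps $\Lambda_z$ with $|z|=jT_0$. For each word, fix a decomposition attaining $\mathcal C$. This choice does not depend on the strategy, and by Carathéodory's theorem it needs at most $d^4+1$ terms.

These terms are Kraus operators $G_{z,i}$ for $\Lambda_z$. The square of the $m$-th singular value of a matrix is at most its value of $\mathcal C$. Let $P_{z,i}$ project onto the leading $m-1$ left singular vectors of $G_{z,i}$, or onto all of $M'$ if it has smaller dimension. Then
$$
\sum_{|z|=jT_0}\sum_i\|(\mathbb 1-P_{z,i})G_{z,i}\|^2\le d\,2^{-j}. \tag{15}
$$

*The classical machine.* Take
$$
j=\lceil\log(8dL^2/\varepsilon^2)\rceil,\qquad \eta=\varepsilon/(2L).
$$
Fix an $\eta$-net of unit vectors in the range of each $P_{z,i}$, with at most $(3/\eta)^{2m}$ points.

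The machine works in periods of $jT_0$ steps. At the start of a period it holds the name of a unit vector $\phi$. Initially this is an eigenvector sampled from the initial state. During the period it stores the growing word, and samples each output from the exact conditional probabilities determined by $\phi$.

At the end of a period with word $z$, it samples $i$ with probability proportional to $\|G_{z,i}\phi\|^2$. It rounds the normalized vector $G_{z,i}\phi$ to the nearest point in the corresponding net. It keeps $z$, $i$ and the index of that point, and forgets $\phi$.

Without rounding, this procedure would be exact. A unit vector $v$ is within $\sqrt2\,\|(\mathbb 1-P_{z,i})v\|+\eta$ of the net. By (15), each rounding therefore has expected error at most
$$
\sqrt{2d\,2^{-j}}+\eta\le\varepsilon/L .
$$
This also bounds the expected trace distance. Introduce the roundings one at a time, leaving all later evolution exact. Each changes the distribution of the record by at most $\varepsilon/L$, so the total error is at most $\varepsilon$.

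The machine stores two words, a Kraus index and a net index. It thus uses
$$
O\big(jT_0\log(2|\mathcal X||\mathcal Y|)+\log d+k\log(6L/\varepsilon)\big)
=O\big(\ell k/(we^2)\big)
$$
bits. ∎

**Proof of Equivalence.** For the upper bound, take $k=\lfloor K\rfloor+1$. The definition of $K$ gives $1/e_k\le K$, and $k\le2K$. With the horizon, error and alphabets used to define $B$, we have $\ell=O(\log^4d)$. Eq. (1) gives the result.

For the lower bound we use Montanaro's theorem on distributed Fourier sampling [5]. Alice holds $f:\{0,1\}^r\to\{\pm1\}$ and Bob holds another such function $g$. With $\nu=2^r$, Bob must sample from
$$
p_{fg}(y)=\Big(\frac1\nu\sum_s(-1)^{s\cdot y}f(s)g(s)\Big)^2 .
$$
The theorem gives constants $\gamma>0$ and $0<\varepsilon_1\le1$ such that, for large $\nu$, any classical protocol with $\ell_1$ error at most $\varepsilon_1$ on all inputs communicates at least $\gamma\nu$ bits. We set $\varepsilon_0=\varepsilon_1/4$.

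Choose an optimal code with $k\ge K$ and $e_k\le1/K$. We first turn its average error into a worst-case error. Choose Kraus operators for $\mathcal D\Phi\mathcal E$ so that only one, $G_0$, has nonzero trace. Then
$$
\operatorname{Tr}G_0^\dagger G_0/k\ge|\operatorname{Tr}G_0/k|^2=1-e_k .
$$
At least $k/2$ eigenvalues of $G_0^\dagger G_0$ are therefore at least $1-2e_k$. Append a unitary to the decoder so that $G_0\ge0$.

On a subspace spanned by such eigenvectors, $G_0$ differs from the identity by at most $2e_k$. The other Kraus operators have total probability at most $2e_k$. Map any output outside the subspace back into it. The resulting channel is within $6e_k$ of the identity in diamond norm.

Let $\nu$ be the largest power of two not exceeding $\varepsilon_1K/36$, and use such a subspace of dimension $\nu$. Start the transducer from its encoded uniform superposition, after one application of the noise. At each step it decodes, acts and encodes again. There are three kinds of input:

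- An index $s$ reverses the sign of $|s\rangle$.
- The input *wait* does nothing.
- The input *read* measures in the Hadamard basis and emits the result.

The first two kinds emit a fixed symbol. Both alphabets have size at most $2d$.

Feed in $f$ using $\nu$ inputs, then $g$ using $\nu$ inputs, and finally *read*. This takes $2\nu+1\le3d$ steps. The last output is within $\ell_1$ distance $6e_k(2\nu+1)\le\varepsilon_1/2$ of $p_{fg}$.

Given a $(3d,\varepsilon_0)$-simulation, Alice runs its first $\nu$ steps and sends its memory to Bob, who completes the run. Their $\ell_1$ error is at most $\varepsilon_1$. Hence $B\ge\gamma\nu\ge\gamma\varepsilon_1K/72$ for large $K$. Decreasing $c$ covers the remaining values of $K$. ∎

**Proof of the Capacity Bound.** Suppose a channel has maximal coherent information at most $q\ge0$ bits. Data processing and the quantum Fano inequality give
$$
(1-2e_k)\log k-1\le q .
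$$
For $k=\lceil2^{q+2}\rceil$, it follows that $e_k\ge1/(2q+6)$. Thus
$$
k/e_k^2=O\big((q+3)^2\,2^q\big). \tag{16}
$$
For $\mathcal N^{\otimes n}$ we may take $q=nQ$. Substituting into (1) completes the proof of Theorem 1. ∎

**Proof of the Erasure Bounds.** Fix $p\le x\le1/2$ and put $j=\lfloor xn\rfloor$. Let $\Phi_1$ be the noise conditioned on at least $j$ erasures. Its weight is
$$
w\ge2^{-nD_2(x\|p)-O(\log n)} .
$$
It can be produced by erasing exactly $j$ uniformly random qubits and then erasing further ones.

For exactly $j$ erasures, the coherent information is the average entropy of the kept qubits minus that of the erased qubits. A random $j$-subset of the kept positions has the same distribution as the erased set. Subadditivity therefore bounds the difference by $n-2j$. By data processing, the same bound holds for $\Phi_1$. Apply (16) to $\Phi_1$ and use the mixture form of (1). This gives the upper bound in (4).

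For the lower bound, take a random stabilizer code with $\lfloor(\frac12-x)n\rfloor$ logical qubits. It corrects an erased set if no nonidentity Pauli operator on that set commutes with all stabilizers. For a fixed set of size at most $xn$, a union bound shows that this fails with probability at most
$$
4^{xn}\,2^{-(1/2+x)n}=2^{-(1/2-x)n}.
$$
More than $xn$ erasures occur with probability at most $2^{-nD_2(x\|p)}$. Some code therefore has error at most the sum of these two quantities. Hence $R_*\ge\min\{\frac12-x,D_2(x\|p)\}$, and (3) completes the proof. ∎
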